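\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Zb}{\overline{Z}}

\begin{document}
\title{Almost sure and $L^p$ thresholds for averaged stochastic gradient algorithms with slowly decreasing steps: locally strongly convex objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a convex objective which is strongly convex and smooth near its minimizer $m$. Suppose that the stochastic gradient at $h$ is bounded by $C\|h-m\|$ plus a term with uniformly bounded moments of all orders; the individual losses need not be convex. For such problems, stochastic gradient algorithms and their averages are known to reach the usual $L^p$ rates with steps $c_\gamma n^{-\alpha}$, $1/2<\alpha<1$. We determine how far these steps can be enlarged. For deterministic steps $\gamma_n$ with some summable power, the algorithm converges almost surely on the whole class if and only if $\sum_n\gamma_n\prod_{k<n}(1+C^2\gamma_k^2)^{-1/2}=\infty$. For the steps $c_\gamma/\sqrt n$ and every $p\ge2$, we find the worst-case order of the $L^p$ error, including its logarithmic factor. With these steps, almost sure convergence, convergence in quadratic mean, a mean squared error $O(n^{-1/2})$ for the last iterate, and a mean squared error $O(n^{-1})$ for the average hold on the whole class exactly when $c_\gamma C$ is at most $1$, $\sqrt2-1$, $\sqrt3-\sqrt2$ and $2-\sqrt3$, respectively.
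\end{abstract}

\section{Introduction}

When observations are numerous, high dimensional and received one at a time, an estimator is most useful if it can be updated from the newest observation alone. Many parameters of interest have the form
\[
m=\arg\min_{h\in H}G(h),\qquad G(h):=\E\left[g(X,h)\right],
\]
with $H$ a Hilbert space. They can be estimated in this way by the algorithm of \cite{RM51} and by its average \citep{Rup88,PJ92}. The user has only to choose the steps $\gamma_n$. The classical requirements are $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, whereas the usual choice in convex optimization, $\gamma_n=c_\gamma/\sqrt n$, just fails the second one.

\medskip

In robust statistics, $G$ is typically strongly convex near $m$ and grows only linearly at infinity. For bounded stochastic gradients, this situation was studied by \cite{Bach14}, with steps of order $n^{-1/2}$ tuned to the horizon, and by \cite{CCG17} for the geometric median. \cite{GB19} allowed the gradient to be as large as $f(X,h)+C\|h-m\|$, where $f$ has moments of all orders, with no convexity assumption on $g$. He obtained the usual rates in every $L^p$ for $\gamma_n=c_\gamma n^{-\alpha}$, $\alpha\in(1/2,1)$. \cite{GP17} obtained the sharp leading constant of the mean squared error, under other assumptions, for the same range of $\alpha$.

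Square summability is known to be unnecessary in several other settings. It can be traded for higher moments when the iterates are assumed to be bounded \citep{Ben99}. For smooth strongly convex objectives, exponents $\alpha\le1/2$ are allowed in quadratic mean \citep{BM11} and, given enough moments, almost surely \citep{NNNM26}. Without strong convexity, a noise proportional to $\|h-m\|$, which goes back to \cite{Blum54} and \cite{Gla65}, is harder to handle. The standard estimate bounds the second moment of the iterates by an exponential of $\sum_{k\le n}\gamma_k^2$ (see for instance \citealp{VAF26}). \cite{AMW25} obtain horizon-free rates with steps of order $n^{-1/2}$ by adding an anchoring term to the algorithm. To our knowledge, it was not known when the unmodified algorithm works with such steps in the framework of \cite{GB19}.

\medskip

This work answers that question for the class of problems of \cite{GB19} with a given constant $C$. First, among deterministic step sequences with some summable power, almost sure convergence on the whole class is equivalent to
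\begin{equation}\label{test}
\sum_{n\ge1}\gamma_n\prod_{k=1}^{n-1}\left(1+C^2\gamma_k^2\right)^{-1/2}=\infty .
\end{equation}
This excludes every $\alpha<1/2$, and it allows $\alpha=1/2$ exactly when $b:=c_\gamma C\le1$. Second, for $\alpha=1/2$ and $p\ge2$, we give upper bounds on the $L^p$ errors which hold on the whole class, and one example on the real line which attains them up to constants. For instance, when $b^2<1/3$, the worst-case mean squared error of the average has order
\[
\frac1n+\frac{n^{1-(b+1/b)^2/8}}{(\ln n)^{3/2}} .
\]
The second term requires both of the features allowed in \cite{GB19}. It disappears if $G$ is strongly convex, and also if the noise does not grow with $\|h-m\|$.

Two ideas in the proofs come from elsewhere. We compare the algorithm with a recursion driven by two-point variables, in the manner of \cite{Hoe63} and \cite{Bent04}. This recursion leads to an exponential functional of a random walk. Its three regimes are familiar from subcritical branching processes in a random environment \citep{GKV03,BH12}. Our increments are not identically distributed, so we prove the estimates that we need.

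\medskip

Section~\ref{secframe} describes the class of problems and the algorithms. Section~\ref{secex} constructs the two extremal examples. The results are stated in Section~\ref{secrates} and proved in Section~\ref{secproofs}. The technical lemmas are proved in the Appendix.

\section{The algorithms and assumptions}\label{secframe}

\subsection{Assumptions and general framework}

Let $H$ be a separable real Hilbert space. We assume that, for each $h$, the function $g(X,\cdot)$ is almost surely differentiable at $h$, that its gradient is jointly measurable, and that $G$ is differentiable with $\nabla G(h)=\E[\nabla_hg(X,h)]$. For $C>0$, let $\mathcal P(C)$ be the class of problems $(H,X,g)$ which satisfy the following conditions.
\begin{itemize}
\item[\textbf{(H1)}] $G$ is convex, $\nabla G(m)=0$, and there are $\lambda,r_0>0$ such that
\[
\langle\nabla G(h),h-m\rangle\ge\lambda\|h-m\|^2\qquad\text{if }\|h-m\|\le r_0 .
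\]
\item[\textbf{(H2)}] There are a bounded self-adjoint operator $\Gamma\ge\lambda I_H$ and a constant $K_0$ such that
\[
\|\nabla G(h)-\Gamma(h-m)\|\le K_0\|h-m\|^2\qquad\text{if }\|h-m\|\le r_0 .
\]
\item[\textbf{(H3)}] There is a measurable $f\ge0$, with $\sup_h\E[f(X,h)^q]<\infty$ for every $q\geq 1$, such that for each $h$,
\[
\|\nabla_hg(X,h)\|\le f(X,h)+C\|h-m\|\quad a.s.
\]
\end{itemize}
These conditions follow from assumptions (A1) to (A5b) of \cite{GB19}, and both of our examples satisfy those assumptions. All our results therefore hold for either definition of the class. As in that paper, $g(x,\cdot)$ is not required to be convex. It is not always convex in our examples, and we claim no lower bound for the subclass of convex losses.

We write $\sigma^2:=\sup_h\E[f(X,h)^2]$. The letters $K$ and $c$ denote positive constants which may change from line to line. They may depend on the problem, the steps, the initialization and the fixed parameters of a statement, but not on time indices or on $h$. We write $u\asymp v$ if $cv\le u\le Kv$, and $\E[Y;A]$ for $\E[Y\mathbf 1_A]$. A \emph{random sign} is a uniform variable on $\{-1,1\}$.

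\subsection{The algorithms}

Let $X_2,X_3,\dots$ be independent copies of $X$, and let $Z_1$ be bounded and independent of them. Given positive deterministic steps $(\gamma_n)$, set
\[
Z_{n+1}=Z_n-\gamma_n\nabla_hg(X_{n+1},Z_n),\qquad \Zb_n=\frac1n\sum_{k=1}^nZ_k .
\]
We denote by $\F_n$ the $\sigma$-algebra generated by $Z_1,X_2,\dots,X_n$. By \textbf{(H3)} and induction, each $Z_n$ has moments of all orders.

\subsection{Some convexity properties}

We use the following form of Propositions 2.1 and 2.2 of \cite{GB19}.

\begin{prop}\label{propconv}
For each problem in $\mathcal P(C)$ there are $\mu,K>0$ such that, for all $h$ and with $r=\|h-m\|$,
\[
\langle\nabla G(h),h-m\rangle\ge\frac{\mu r^2}{1+r},\qquad \|\nabla G(h)-\Gamma(h-m)\|\le K\min(r^2,r).
\]
\end{prop}

\begin{proof}
The derivative of $G$ along a ray issued from $m$ is nondecreasing. Hence the inner product is at least $\lambda\min(r^2,r_0r)$, and $\mu=\lambda\min(1,r_0)$ is suitable. The second bound follows from \textbf{(H2)} if $r\le r_0$, and from $\|\nabla G(h)\|\le\sigma+Cr$ otherwise.
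\end{proof}

\section{Examples}\label{secex}

Both examples have the objective $G(h)=\sqrt{1+\|h\|^2}$, with $m=0$. This function is smooth and convex, its gradient has norm at most $1$, and its Hessian at $0$ is the identity. The examples depend on $C$ but not on the steps.

\subsection{An example on the line}

Let $H=\R$ and $X=(\eps,\zeta)$, where $\eps$ is a random sign and $\zeta$ is an independent standard Gaussian variable. Set
\begin{equation}\label{exline}
g(X,h)=\sqrt{1+h^2}-\frac C2\,\eps h^2-\zeta h .
\end{equation}
This problem belongs to $\mathcal P(C)$, with $f=1+|\zeta|$. It will be extremal for the $L^p$ errors.

\subsection{An example in the plane}

For almost sure convergence, the worst noise is orthogonal to $h-m$. We approximate such a noise by a gradient, using fast angular oscillations. Let $H=\R^2$, with polar coordinates $(r,\varphi)$. For each $j\ge1$, choose
\begin{itemize}
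\item a smooth $\chi_j:\R\to[0,1]$, supported in $(0,1)$, and equal to $1$ on a set of measure at least $1-1/(j+1)$;
\item a smooth $2\pi$-periodic $\psi_j$ with $|\psi_j'|\le1$, and with $|\psi_j'|=1$ on a fraction at least $1-1/(j+1)$ of the period.
\end{itemize}
Let $X=(\eps,\zeta,\omega_1,\omega_2)$ have independent components: a random sign, a standard Gaussian vector of $\R^2$, and uniform variables on $[0,1]$ and $[0,2\pi]$. Define
\[
\Psi(h)=\sum_{j\ge1}\frac{Cr^2}{k_j}\,\chi_j(r-j-\omega_1)\,\psi_j(k_j\varphi+\omega_2).
\]
The terms are smooth and are supported in disjoint annuli. We take the integers $k_j$ so large that $|\Psi|\le1$ and $|\partial_r\Psi|\le1$ everywhere, for all $\omega_1,\omega_2$. Finally, set
\begin{equation}\label{explane}
g(X,h)=\sqrt{1+\|h\|^2}+\eps\Psi(h)+\langle\zeta,h\rangle .
\end{equation}
The tangential derivative $\Theta(h):=r^{-1}\partial_\varphi\Psi(h)$ equals $Cr\chi_j\psi_j'$ on the $j$-th annulus, so $|\Theta(h)|\le Cr$. Hence the problem belongs to $\mathcal P(C)$, with $f=2+\|\zeta\|$. Moreover,
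\begin{equation}\label{badprob}
\|h\|\;\PP\left(|\Theta(h)|\ne C\|h\|\right)\le5\qquad\text{for all }h .
\end{equation}
This is clear if $r\le3$. If $r>3$, the index $j=\lfloor r-\omega_1\rfloor$ takes at most two values, both at least $r-2$. Thus $\chi_j\neq1$ with probability at most $2/(r-1)$, and $|\psi_j'|\ne1$ with probability at most $1/(r-1)$.

\section{Rates of convergence}\label{secrates}

\subsection{Almost sure convergence}

Let $P_n:=\prod_{k=1}^{n-1}(1+C^2\gamma_k^2)^{1/2}$, so that \eqref{test} reads $\sum\gamma_n/P_n=\infty$. The steps are not assumed to be monotone.

\begin{theo}\label{thas}
Suppose that $\sum_n\gamma_n^{1+q/2}<\infty$ for some $q\ge2$.
\begin{itemize}
\item[(i)] If \eqref{test} holds, then $Z_n$ and $\Zb_n$ converge almost surely to $m$ for every problem in $\mathcal P(C)$.
\item[(ii)] If \eqref{test} fails, then for problem \eqref{explane} and every initialization,
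\[
\PP\left(\|Z_n-m\|\ge P_n\text{ for all }n\ge2\right)>0 .
\]
\item[(iii)] If $H=\R$, the conclusion of (i) holds as soon as $\sum_n\gamma_n=\infty$.
\end{itemize}
\end{theo}

Take $\gamma_n=c_\gamma n^{-\alpha}$ and $b=c_\gamma C$. If $0<\alpha<1/2$, then $\ln P_n\asymp n^{1-2\alpha}$, and \eqref{test} fails however small $b$ is. If $\alpha=1/2$, then $P_n\asymp n^{b^2/2}$, and \eqref{test} holds if and only if $b\le1$. Part (iii) shows that the counterexample has the smallest possible dimension.

\begin{rmq}
Besides \textbf{(H1)}, the proof of (i) uses only $\E\|\nabla_hg(X,h)\|^2\le(\sigma+C\|h-m\|)^2$ and a bound on $\E\|\nabla_hg(X,h)\|^q$ for $\|h-m\|\le1$. For $q=2$, the sequence $(P_n)$ is bounded and we recover the classical conditions.
\end{rmq}

\subsection{$L^p$ rates of convergence}

In this subsection,
\[
\gamma_n=\frac{c_\gamma}{\sqrt n},\qquad b:=c_\gamma C,\qquad \theta_b:=\frac12+\frac1{2b^2}.
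\]
For a real number $p\ge2$, define
\begin{equation}\label{defrho}
\rho_n:=
\begin{cases}
n^{p/2-(b+1/b)^2/8}\,(1+\ln n)^{-3/2}&\text{if }p<\theta_b,\\[2pt]
n^{b^2p(p-1)/2}\,(1+\ln n)^{-1/2}&\text{if }p=\theta_b,\\[2pt]
n^{b^2p(p-1)/2}&\text{if }p>\theta_b.
\end{cases}
\end{equation}
The two expressions for the power of $n$ agree at $p=\theta_b$. The first theorem bounds the errors of both algorithms.

\begin{theo}\label{thup}
Let $\gamma_n=c_\gamma/\sqrt n$ and $p\ge2$. For every problem in $\mathcal P(C)$, there is a constant $K$ such that for all $n\ge1$,
\[
\E\left[\|Z_n-m\|^p\right]\le K\left(n^{-p/4}+\rho_n\right),\qquad
\E\left[\|\Zb_n-m\|^p\right]\le K\left(n^{-p/2}+\rho_n\right).
\]
\end{theo}

The second theorem shows that a single problem attains these bounds, for all $c_\gamma$ and all $p\geq 2$.

\begin{theo}\label{thlow}
Let $\gamma_n=c_\gamma/\sqrt n$ and $p\ge2$. For problem \eqref{exline} and every initialization, there is $c>0$ such that for all large $n$,
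\[
\E\left[|Z_n-m|^p\right]\ge c\left(n^{-p/4}+\rho_n\right),\qquad
\E\left[|\Zb_n-m|^p\right]\ge c\left(n^{-p/2}+\rho_n\right).
\]
\end{theo}

Here is an informal reading of the case $p<\theta_b$. In $n$ steps, a bounded gradient moves the iterate by at most a multiple of $\sqrt n$. Beyond that distance, $\ln(|Z_n|/\sqrt n)$ behaves, in the time $\ln n$, like a Brownian motion with variance $b^2$ and drift $-(1+b^2)/2$. The probability that this motion stays positive has order $n^{-(b+1/b)^2/8}(\ln n)^{-3/2}$. On that event the error has order $\sqrt n$.

All the resulting thresholds are values of one function.

\begin{cor}\label{corth}
Let $\gamma_n=c_\gamma/\sqrt n$, $p\ge2$ and $b_*(x):=\sqrt x-\sqrt{x-1}$. Each property below holds for every problem in $\mathcal P(C)$ if and only if the condition beside it is satisfied.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
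Property&Condition&Threshold for $p=2$\\\hline
$Z_n\to m$ almost surely&$c_\gamma C\le b_*(1)$&$1$\\
$Z_n\to m$ in $L^p$&$c_\gamma C\le b_*(p)$&$\sqrt2-1$\\
$\Zb_n\to m$ in $L^p$&$c_\gamma C\le b_*(p)$&$\sqrt2-1$\\
$\E[\|Z_n-m\|^p]=O(n^{-p/4})$&$c_\gamma C\le b_*(3p/2)$&$\sqrt3-\sqrt2$\\
$\E[\|\Zb_n-m\|^p]=O(n^{-p/2})$&$c_\gamma C\le b_*(2p)$&$2-\sqrt3$
\end{tabular}
\end{center}
\end{cor}

At $c_\gamma C=\sqrt2-1$, the worst-case mean squared error still tends to zero, but only like $(\ln n)^{-3/2}$.

\begin{rmq}
Since $b_*(x)\to0$ as $x\to\infty$, no choice of $c_\gamma$ extends Theorems 4.3 and 4.4 of \cite{GB19} to $\alpha=1/2$ for all $p$. There is also a consequence within the range $\alpha>1/2$. If $c_\gamma C>b_*(2p)$, then for problem \eqref{exline}, the best constant $\sup_nn^{p/2}\E[|\Zb_n|^p]$ tends to infinity as $\alpha\downarrow1/2$. Indeed, $\Zb_n$ is continuous in $\alpha$ for fixed $n$, so this follows from Fatou's lemma and Theorem~\ref{thlow}.
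\end{rmq}

\begin{rmq}
Suppose that $\langle\nabla G(h),h-m\rangle\ge\mu\|h-m\|^2$ for all $h$. Then Lemma~\ref{lemdrift} below holds with $\mu\gamma$ in place of $\mu\gamma/(1+r)$. Steps 3 and 4 of the proof of Theorem~\ref{thup} then give its bounds without $\rho_n$, for every $c_\gamma$. The term $\rho_n$ can also be dropped if \textbf{(H3)} holds with $C=0$, since it then holds with every $C>0$.
\end{rmq}

\section{Proofs}\label{secproofs}

From now on $m=0$ and $r_n:=\|Z_n\|$. For a fixed point $h$, we write $r=\|h\|$, $U=\nabla_hg(X,h)$ and $f=f(X,h)$.

\subsection{A decomposition and a drift inequality}

Let $\xi_{k+1}:=\nabla G(Z_k)-\nabla_hg(X_{k+1},Z_k)$, which is a martingale difference, and let $R_k:=\nabla G(Z_k)-\Gamma Z_k$. Then $\Gamma Z_k=(Z_k-Z_{k+1})/\gamma_k-R_k+\xi_{k+1}$. Summation by parts gives the decomposition used by \cite{Pel00} and \cite{GB19}:
\begin{equation}\label{decomp}
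n\Gamma\Zb_n=\frac{Z_1}{\gamma_1}-\frac{Z_{n+1}}{\gamma_n}+\sum_{k=2}^n\left(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\right)Z_k-\sum_{k=1}^nR_k+\sum_{k=1}^n\xi_{k+1}.
\end{equation}
For $2\le p\le q$, let
\[
W_{p,q}(h):=r^q(1+r^2)^{(p-q)/2}\asymp\min(r^p,r^q).
\]

\begin{lem}\label{lemdrift}
There is $K$ such that, for all $h\in H$ and $0<\gamma\le1$,
\[
\E\left[W_{p,q}(h-\gamma U)\right]\le\left(1-\frac{\mu\gamma}{1+r}+K\gamma^2\right)W_{p,q}(h)+K\gamma^{1+q/2}.
\]
\end{lem}

\subsection{Proof of Theorem \ref{thas}}

Let $\pi_n:=(1+C^2\gamma_n^2)^{1/2}=P_{n+1}/P_n$. Note that $\gamma_n\to0$.

\medskip
\noindent\textbf{Proof of (i).} Fix $\delta>0$ and let $s=\mu\delta/(1+\delta)$. For $n$ large and all $h$ with $r\ge\delta$, Proposition~\ref{propconv} gives
\[
\E\|h-\gamma_nU\|^2\le r^2-2s\gamma_nr+\gamma_n^2(\sigma+Cr)^2\le\pi_n^2r^2-s\gamma_nr .
\]
By Jensen's inequality and the concavity of the square root, for $n$ large,
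\begin{equation}\label{firstmoment}
\E\|h-\gamma_nU\|\le\pi_nr-\frac{s\gamma_n}{2\pi_n}\le\pi_nr-\frac{s\gamma_n}4 .
\end{equation}
Take $N$ large and let $\tau=\inf\{n\ge N:r_n<\delta\}$. By \eqref{firstmoment},
\[
\frac{r_{n\wedge\tau}}{P_{n\wedge\tau}}+\frac s4\sum_{k=N}^{n\wedge\tau-1}\frac{\gamma_k}{P_{k+1}},\qquad n\ge N,
\]
is a nonnegative supermartingale, so it is almost surely bounded. By \eqref{test}, this forces $\tau<\infty$ almost surely. As $N$ and $\delta$ are arbitrary, $\liminf r_n=0$ almost surely.

Next, for $n$ large,
\[
\E\left[\min(r_{n+1}^q,1)\mid\F_n\right]\le\min(r_n^q,1)+K\gamma_n^{1+q/2}.
\]
This is trivial if $r_n\ge1$, and otherwise it follows from Lemma~\ref{lemdrift} with $p=q$. By (E1) in Appendix~\ref{appknown}, $\min(r_n^q,1)$ converges almost surely, and its limit must be $0$. The convergence of $\Zb_n$ follows by Ces\`aro's lemma.

\medskip
\noindent\textbf{Proof of (ii).} Let $\Theta_n$ be the tangential derivative at $Z_n$ of the function $\Psi$ associated with $X_{n+1}$. The tangential part of the step is orthogonal to $Z_n$, and the rest has norm at most $\gamma_n(2+\|\zeta_{n+1}\|)$. Therefore
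\[
r_{n+1}\ge\sqrt{r_n^2+\gamma_n^2\Theta_n^2}-\gamma_n(2+\|\zeta_{n+1}\|)\ge\pi_nr_n-\Delta_n,
\]
where $\Delta_n:=(\pi_n-1)r_n\mathbf 1_{\{|\Theta_n|\ne Cr_n\}}+\gamma_n(2+\|\zeta_{n+1}\|)$. It follows that, for all $n\ge2$,
\[
\frac{r_n}{P_n}\ge\frac{r_2}{P_2}-\sum_{k\ge2}\frac{\Delta_k}{P_{k+1}} .
\]
By \eqref{badprob}, $\E[\Delta_k\mid\F_k]\le5(\pi_k-1)+4\gamma_k$. Since $(\pi_k-1)/P_{k+1}=1/P_k-1/P_{k+1}$, the conditional expectation of the series given $\F_2$ is at most
\[
K_1:=5+4\sum_k\gamma_k/P_k<\infty .
\]
The Gaussian term gives positive probability to the event $\{r_2/P_2\ge2K_1+1\}$. On this event, by Markov's inequality, $r_n\ge P_n$ for all $n\ge2$ with conditional probability at least $1/2$.

\medskip
\noindent\textbf{Proof of (iii).} Let $H=\R$, $r\ge\delta$, $C\gamma_n\le1/2$, and $\widetilde U=U\operatorname{sign}(h)$. Then
\[
|h-\gamma_nU|=r-\gamma_n\widetilde U+2(\gamma_n\widetilde U-r)_+,\qquad
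(\gamma_n\widetilde U-r)_+\le\left(\gamma_nf-\frac r2\right)_+\le\frac{\gamma_n^2f^2}{2r}.
\]
Hence $\E|h-\gamma_nU|\le r-s\gamma_n+\gamma_n^2\sigma^2/\delta$. So the bound $r-s\gamma_n/4$ replaces \eqref{firstmoment} for large $n$, and the proof of (i) applies with $P_n$ replaced by $1$.\qed

\subsection{Proof of Theorem \ref{thup}}

We need two lemmas, which are proved in the Appendix. The first one compares a step of the algorithm, far from $m$, with a step of a scalar recursion.

\begin{lem}\label{lemcomp}
Let $0<s\le\min(1,\mu/4)$ and $a_k=\gamma_k(C+2k^{-1/8})$, and let $\eps$ be a random sign. For all large $k$, all $h$ with $r\ge k^{1/4}$ and all $\ell\ge0$,
\[
\E\left[(\|h-\gamma_kU\|-\ell)_+^p\,;\,f\le k^{1/8}\right]\le\E\left[\left(r(1+a_k\eps)-s\gamma_k-\ell\right)_+^p\right].
\]
\end{lem}

The second one describes this recursion. Consider any deterministic sequence
\begin{equation}\label{conda}
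a_i=b\,i^{-1/2}+O(i^{-5/8}),
\end{equation}
and any $k_0\ge2$ such that $0<a_i\le1/10$ for $i\ge k_0$. Given independent random signs $(\eps_i)$, set, for $k_0\le k\le n$,
\[
\Pi_{k,n}:=\prod_{i=k}^{n-1}(1+a_i\eps_i),\qquad
J_{k,n}:=\sum_{i=k}^{n-1}\frac{\gamma_i}{\Pi_{k,i+1}}+\frac{\sqrt n}{\Pi_{k,n}} .
\]
For each real $\theta$, we have $\E[(1+a_i\eps_i)^\theta]=1+\frac{b^2\theta(\theta-1)}{2i}+O(i^{-9/8})$. Hence, uniformly in $k$ and $n$,
\begin{equation}\label{momPi}
\E\left[\Pi_{k,n}^\theta\right]\asymp(n/k)^{b^2\theta(\theta-1)/2}.
\end{equation}

\begin{lem}\label{lemprod}
Under \eqref{conda}, the following hold.
\begin{itemize}
\item[(i)] There are $K,D$ such that $\E[\Pi_{k,n}^p\,;\,J_{k,n}\le z]\le Kk^D(1+z)^D\rho_n$ for all $z\ge0$ and $k_0\le k\le n$.
\item[(ii)] There are $z,c>0$ such that $\E[\Pi_{k_0,n}^p\,;\,J_{k_0,n}\le z]\ge c\rho_n$ for all large $n$.
\end{itemize}
\end{lem}

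\noindent\textbf{Step 1: errors of order at least $\sqrt n$.} We prove that for every $\delta>0$,
\begin{equation}\label{far}
\E\left[r_n^p\,;\,r_n\ge\delta\sqrt n\right]\le K\rho_n .
\end{equation}
Take $s\le\delta/2$ and $(a_k)$ as in Lemma~\ref{lemcomp}, and take $k_0$ large. For $x\in\R$, let
\[
V_{k,n}(x):=\E\left[\Pi_{k,n}^p\,(x-sJ_{k,n})_+^p\right].
\]
Since $J_{k,n}=(\gamma_k+J_{k+1,n})/(1+a_k\eps_k)$, we have
\begin{equation}\label{recV}
V_{n,n}(x)=(x-s\sqrt n)_+^p,\qquad V_{k,n}(x)=\E\left[V_{k+1,n}\left(x(1+a_k\eps_k)-s\gamma_k\right)\right].
\end{equation}
By Lemma~\ref{lemprod}(i), after increasing $D$,
\begin{equation}\label{Vbig}
V_{k,n}(x)\le Kk^D(1+x)^D\rho_n\qquad(x\ge0).
\end{equation}
We claim that, for every $M$, there is $K_M$ such that
\begin{equation}\label{Vsmall}
V_{k,n}(x)\le K_Mk^{-M}\rho_n\qquad(0\le x\le k^{1/3}).
\end{equation}
Let $j=\min(2k,n)$ and $\Pi^*=\max_{k\le i\le j}\Pi_{k,i}$. Then $J_{k,n}\ge c\sqrt k/\Pi^*$: use the first $k$ terms of $J_{k,n}$ if $j=2k$, and its last term if $j=n$. Also $J_{k,n}\ge J_{j,n}/\Pi_{k,j}$. These two bounds give
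\[
V_{k,n}(x)\le\E\left[V_{j,n}(x\Pi_{k,j})\,;\,\Pi^*\ge ck^{1/6}\right].
\]
By Doob's inequality and \eqref{momPi}, each moment of $\Pi^*$ is bounded uniformly in $k$ and $n$. So \eqref{Vsmall} follows from \eqref{Vbig} and Markov's inequality.

We now check that for $k_0\le k<n$, all $h$ and every $M$,
\begin{equation}\label{superV}
\E\left[V_{k+1,n}(\|h-\gamma_kU\|)\right]\le V_{k,n}(r)+K_Mk^{-M}(1+r)^D\rho_n .
\end{equation}
By \eqref{Vbig}, the event $\{f>k^{1/8}\}$ contributes at most
\[
Kk^D(1+r)^D\rho_n\,\E\left[(1+f)^D\,;\,f>k^{1/8}\right].
\]
By \textbf{(H3)}, the last expectation decreases faster than any power of $k$, uniformly in $h$. On the event $\{f\le k^{1/8}\}$ there are two cases.
\begin{itemize}
\item If $r<k^{1/4}$, then $\|h-\gamma_kU\|\le k^{1/3}$, and we use \eqref{Vsmall}.
\item If $r\ge k^{1/4}$, we note that $V_{k+1,n}$ is a positive combination of functions $(\,\cdot-\ell)_+^p$ with $\ell\ge0$. Lemma~\ref{lemcomp} and \eqref{recV} then bound the contribution by $V_{k,n}(r)$.
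\end{itemize}
This proves \eqref{superV}.

Lemma~\ref{lemdrift}, with both exponents equal to $D\geq 2$, gives $\E[r_{k+1}^D]\le(1+K/k)\E[r_k^D]+K/k$ for large $k$. So $\E[(1+r_k)^D]$ grows at most polynomially. We apply \eqref{superV} at $h=Z_k$, with $M$ large, and sum over $k$:
\[
\E\left[(r_n-s\sqrt n)_+^p\right]\le\E\left[V_{k_0,n}(r_{k_0})\right]+K\rho_n\le K\rho_n .
\]
As $s\le\delta/2$, this proves \eqref{far}.

\medskip
\noindent\textbf{Step 2: errors of order at least $1$.} We use the following fact twice. Suppose that $u_n>0$ and that, for large $n$,
\begin{equation}\label{induc}
0<d_n\le1,\qquad x_{n+1}\le(1-d_n)x_n+Kd_nu_n,\qquad u_{n+1}\ge(1-d_n/2)u_n .
\end{equation}
Then $x_n\le K'u_n$ for some $K'$, because this inequality propagates as soon as $K'\ge2K$.

Let $\beta$ be the power of $n$ in \eqref{defrho}, so that $\rho_{n+1}/\rho_n=1+\beta/n+o(1/n)$. Let $d=2|\beta|+2$. Choose $q\ge p$ so large that $\gamma_n^{1+q/2}=O(\rho_n/n)$. Then choose $\delta$ so small that, for large $n$ and $r\le\delta\sqrt n$, the factor in Lemma~\ref{lemdrift} is at most $1-d/n$. For all $r$, this factor is at most $1+K/n$. By \eqref{far}, the sequence $x_n=\E[W_{p,q}(Z_n)]$ satisfies
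\[
x_{n+1}\le\left(1-\frac dn\right)x_n+\frac Kn\rho_n .
\]
By \eqref{induc}, $x_n=O(\rho_n)$, and therefore
\begin{equation}\label{mid}
\E\left[r_n^p\,;\,r_n\ge1\right]\le K\rho_n .
\end{equation}

\noindent\textbf{Step 3: the last iterate.} Now let $q\ge p$ be arbitrary, and $x_n=\E[W_{p,q}(Z_n)]$. For $r\le1$ and $n$ large, the factor in Lemma~\ref{lemdrift} is at most $1-\mu\gamma_n/4$. With \eqref{mid}, we get
\[
x_{n+1}\le\left(1-\frac{\mu\gamma_n}4\right)x_n+K\gamma_n\left(n^{-q/4}+\rho_n\right).
\]
By \eqref{induc} again,
\begin{equation}\label{loc}
\E\left[\min(r_n^p,r_n^q)\right]\le K\left(n^{-q/4}+\rho_n\right).
\end{equation}
The choice $q=p$ gives the first bound of the theorem.

\medskip
\noindent\textbf{Step 4: the average.} Write $\|Y\|_p=(\E\|Y\|^p)^{1/p}$. By Step 3 and \textbf{(H3)}, both $\|Z_k\|_p$ and $\|\xi_{k+1}\|_p$ are at most $K(1+\rho_k^{1/p})$. By Proposition~\ref{propconv} and \eqref{loc} with $q=2p$,
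\[
\|R_k\|_p\le K\left(k^{-1/2}+\rho_k^{1/p}\right).
\]
We insert these bounds in \eqref{decomp}, using (E2) for the martingale and $\Gamma\ge\lambda I_H$:
\[
n\|\Zb_n\|_p\le K\left(\sqrt n+\sqrt n\,\rho_n^{1/p}+\sum_{k=1}^n\rho_k^{1/p}\right).
\]
The last sum is $O(n\rho_n^{1/p})$ if $\beta/p>-1$, and it is $O(\sqrt n)$ otherwise. This gives the second bound.\qed

\subsection{Proof of Theorem \ref{thlow}}

Write $X_{k+1}=(\eps_k,\zeta_k)$ and $a_k=b/\sqrt k$. For problem \eqref{exline}, the algorithm is
\begin{equation}\label{recline}
Z_{k+1}=(1+a_k\eps_k)Z_k-\gamma_kG'(Z_k)+\gamma_k\zeta_k .
\end{equation}
We use the notation of Lemma~\ref{lemprod} with these $a_k$ and $\eps_k$.

\medskip
\noindent\textbf{Step 1: the term $\rho_n$.} Since $G'\le1$, we have for $j\ge k_0$
\begin{equation}\label{lowerZ}
Z_j\ge\Pi_{k_0,j}\left(Z_{k_0}-\sum_{i=k_0}^{j-1}\frac{\gamma_i}{\Pi_{k_0,i+1}}\right)+\mathcal N_j,\qquad
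\mathcal N_j:=\sum_{i=k_0}^{j-1}\gamma_i\zeta_i\Pi_{i+1,j}.
\end{equation}
Given $\F_{k_0}$ and all the signs, $(\mathcal N_j)$ is a centered Gaussian family.

Let $n'=\lceil n/2\rceil$, and let $z$ be given by Lemma~\ref{lemprod}(ii). Apply Doob's inequality to the submartingale $(1/\Pi_{n',j})_j$ and use \eqref{momPi}. This gives $c_0>0$, independent of $n$, such that the event
\[
\mathcal B:=\left\{\Pi_{n',j}\ge c_0\text{ for }n'\le j\le n\right\}
\]
has probability at least $1/2$. On $\mathcal B\cap\{J_{k_0,n'}\le z\}$,
\[
\sum_{i=k_0}^{n-1}\frac{\gamma_i}{\Pi_{k_0,i+1}}\le z+\frac{K\sqrt{n'}}{c_0\Pi_{k_0,n'}}\le z',
\]
where $z'$ does not depend on $n$. The event
\[
\mathcal C:=\left\{Z_{k_0}\ge z'+1,\ Z_1+\dots+Z_{k_0}\ge0\right\}\in\F_{k_0}
\]
has positive probability, because of the Gaussian term in $Z_{k_0}$. On the intersection of these three events, \eqref{lowerZ} gives $Z_j\ge\Pi_{k_0,j}+\mathcal N_j$ for $k_0\le j\le n$. Hence, when $n'>k_0$,
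\[
Z_n\ge c_0\Pi_{k_0,n'}+\mathcal N_n,\qquad
\Zb_n\ge\frac{c_0}2\Pi_{k_0,n'}+\frac1n\sum_{j=k_0+1}^n\mathcal N_j .
\]
Each of the two Gaussian terms is nonnegative with conditional probability at least $1/2$. Moreover $\mathcal B$, $\mathcal C$ and $(\Pi_{k_0,n'},J_{k_0,n'})$ are independent. So both $\E|Z_n|^p$ and $\E|\Zb_n|^p$ are at least
\[
c\,\E\left[\Pi_{k_0,n'}^p\,;\,J_{k_0,n'}\le z\right]\ge c\rho_{n'}\ge c\rho_n .
\]

\noindent\textbf{Step 2: the usual terms.} Since $0<G''\le1$, differentiating \eqref{recline} gives, for $k$ large and $j>k$,
\[
\frac{\partial Z_j}{\partial\zeta_k}=\gamma_k\prod_{i=k+1}^{j-1}\left(1+a_i\eps_i-\gamma_iG''(Z_i)\right)\ge\gamma_k\prod_{i=k+1}^{j-1}\left(1+a_i\eps_i-\gamma_i\right),
\]
where all the factors are positive and bounded. By Gaussian integration by parts,
\[
\E[\zeta_kZ_j]\ge\gamma_k\prod_{i=k+1}^{j-1}(1-\gamma_i)>0 .
\]
This is at least $cn^{-1/2}$ when $n/4\le k<j\le\min(n,k+\sqrt n)$. Also $\E[\zeta_kZ_j]=0$ for $j\le k$. Thus $\E[\zeta_k\Zb_n]\ge c/n$ for $n/4\le k\le n/2$. The $\zeta_k$ are orthonormal, so Bessel's inequality gives
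\[
\E[Z_n^2]\ge\sum_{n-\sqrt n\le k<n}\frac cn\ge\frac c{\sqrt n},\qquad
\E[\Zb_n^2]\ge\sum_{n/4\le k\le n/2}\frac c{n^2}\ge\frac cn .
\]
Jensen's inequality gives the bounds $cn^{-p/4}$ and $cn^{-p/2}$ for all $p\ge2$.\qed

\subsection{Proof of Corollary \ref{corth}}

The first line of the table is Theorem~\ref{thas}. By Theorems~\ref{thup} and~\ref{thlow}, convergence in $L^p$ holds on the whole class if and only if $\rho_n\to0$. The last two properties hold if and only if $\rho_n=O(n^{-p/4})$ and $\rho_n=O(n^{-p/2})$, respectively.

If $p\ge\theta_b$, then $\rho_n\to\infty$ and all these conditions fail. If $p<\theta_b$, then $b<1$, and the conditions read $(b+1/b)^2\ge4x$, with $x=p$, $3p/2$ and $2p$ respectively. Equality is allowed; for $x=p$, this is due to the logarithmic factor. For $b<1$, the inequality is equivalent to $b\le b_*(x)$. Finally, $b\le b_*(x)$ with $x\ge p$ implies $b^{-2}\ge(\sqrt p+\sqrt{p-1})^2>2p-1$, that is, $p<\theta_b$.\qed

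\appendix

\section{Proofs of Lemmas \ref{lemdrift} and \ref{lemcomp}}

\begin{proof}[Proof of Lemma \ref{lemdrift}]
Write $W_{p,q}(h)=w(r)$ and $v(r)=w(r)/r^2$. We have $p\le rw'(r)/w(r)\le q$. Hence $v$ is nondecreasing, $v(2r)\le2^{q-2}v(r)$, and $w(tr)\le(t^p+t^q)w(r)$ for $t\ge0$. By Proposition~\ref{propconv},
\[
\langle\nabla W_{p,q}(h),\nabla G(h)\rangle\ge\frac{2\mu\,w(r)}{1+r}.
\]
The function $W_{p,q}$ is of class $C^2$, and its Hessian has operator norm at most $Kv(r)$. The remainder in its first order expansion between $h$ and $h-\gamma U$ is therefore at most
\[
K\gamma^2\|U\|^2\,v(r+\gamma\|U\|)\le K\gamma^2\|U\|^2v(r)+Kw(\gamma\|U\|).
\]
We now use $\E\|U\|^q\le K(1+r)^q$. If $r\ge1$, the bound on $w(tr)$ with $t=\gamma\|U\|/r$ shows that the expected remainder is at most $K\gamma^2w(r)$. This proves the lemma in that case.

If $r<1$, we use $w(t)\le t^q$, and the expected remainder is at most $K_1\gamma^2v(r)+K\gamma^q$ for some $K_1$. Here $\gamma^q\le\gamma^{1+q/2}$. If $r^2\ge2K_1\gamma/\mu$, then $K_1\gamma^2v(r)\le\mu\gamma w(r)/(1+r)$, which half of the first order term absorbs. Otherwise, $\gamma^2v(r)\le\gamma^2r^{q-2}\le K\gamma^{1+q/2}$.
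\end{proof}

\begin{proof}[Proof of Lemma \ref{lemcomp}]
Let $U'$ be the projection of $U$ on the centered ball of radius $Cr+k^{1/8}$. Then $U'=U$ on $\{f\le k^{1/8}\}$, and
\[
\E\|U-U'\|\le\E(f-k^{1/8})_+\le\sigma^2k^{-1/8}.
\]
Since $r\ge1$, we have $\langle\nabla G(h),h\rangle\ge\mu r/2$. So $\E\langle U',h\rangle\ge sr$ for large $k$. Put
\[
a=\gamma_k(C+k^{-1/8}),\qquad t=-\frac{\gamma_k\langle U',h\rangle}{r^2},\qquad d=\frac{s\gamma_k}r .
\]
For large $k$, $a\le1$. As $r\ge k^{1/4}$, we have $\gamma_k\|U'\|\le ar$. Therefore
\[
|t|\le a,\qquad\E[t]\le-d,\qquad\|h-\gamma_kU'\|^2\le r^2(1+2t+a^2).
\]
Let $\phi(x)=(x-\ell)_+^p$. The function $y\mapsto(\sqrt y-\ell)_+^2$ has the nondecreasing derivative $(1-\ell/\sqrt y)_+$. Since $p\ge2$, the function $y\mapsto\phi(\sqrt y)$ is thus convex and nondecreasing. Let $t'$ take the values $\pm a$, with the same mean as $t$. Bounding a convex function by its chord, we get
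\[
\E\,\phi(\|h-\gamma_kU'\|)\le\E\,\phi\left(r\sqrt{1+2t'+a^2}\right)=\E\,\phi\left(r(1+t')\right).
\]
Finally $d\le\gamma_kk^{-1/8}=a_k-a$, so $[-a,a]\subset[-a_k-d,a_k-d]$. On the larger interval, we bound the convex nondecreasing function $u\mapsto\phi(r(1+u))$ by its chord. The mean of $t'$ is at most the midpoint $-d$. Hence the last expectation is at most $\E\,\phi(r(1+a_k\eps-d))$, which is the claim.
\end{proof}

\section{Proof of Lemma \ref{lemprod}}

We begin with two estimates on random walks. Let $\eta_1,\eta_2,\dots$ be independent centered variables with $|\eta_i|\le1/4$, and set
\[
w_i=\E[\eta_i^2],\qquad S_N=\sum_{i=1}^N\eta_i,\qquad T_N=\sum_{i=1}^Nw_i,\qquad A_N=\sum_{i=1}^Nw_ie^{-S_{i-1}} .
\]

\begin{lem}\label{lemwalkup}
There is an absolute constant $K$ such that, for all $N$, $z\ge e$ and $l\ge0$,
\begin{align}
\PP(A_N\le z)&\le K\ln z\,(1+T_N)^{-1/2},\label{half}\\
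\PP\left(A_N\le z,\ S_N+\ln z\in[l,l+1]\right)&\le K(1+l)\ln z\,(1+T_N)^{-3/2}.\label{threehalf}
\end{align}
\end{lem}

\begin{proof}
We may assume that $T:=T_N\ge1$. For \eqref{half}, we adapt a standard hitting time argument for supermartingales \citep[Chapter 17]{LP17}. Let
\[
Y_i=(2z-A_i)_+e^{S_i},\qquad L_i=\ln(1+Y_i),
\]
so that $Y_i=(Y_{i-1}-w_i)_+e^{\eta_i}$. Condition on $\eta_1,\dots,\eta_{i-1}$, and write $x=Y_{i-1}$ and $\Delta=L_i-L_{i-1}$. We always have $\Delta\le1/4$. If $x\le w_i$, then $Y_i=0$ and $\Delta\le0$.

If $x>w_i$, then $L_i=F(\eta_i)$ with $F(u)=\ln(1+(x-w_i)e^u)$. For $|u|\le1/4$, since $w_i\le1/16$,
\[
F''(u)\le\frac1{1+(x-w_i)e^u}\le\frac3{2(1+x)},\qquad\text{and}\qquad F(0)\le L_{i-1}-\frac{w_i}{1+x}.
\]
Hence $\E[\Delta]\le-w_i/(4(1+x))$. If moreover $x\ge1$, then $F'\ge c$ on $[-1/4,1/4]$, so $\E[\Delta^2]\ge cw_i$. Thus $(L_i)$ is a nonnegative supermartingale, and conditionally on the past,
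\begin{equation}\label{gain}
\E[\Delta^2]-\E[\Delta]\ge cw_i\mathbf 1_{\{Y_{i-1}>w_i\}} .
\end{equation}
We may assume that $L_0<\sqrt T$. Let $\tau=\inf\{i:L_i\ge\sqrt T\}$, so that $\PP(\tau\le N)\le L_0/\sqrt T$. The function $\psi(L)=L(3\sqrt T-L)$ is nonnegative on $[0,\sqrt T+1]$. It satisfies $\psi'\ge1$ on $[0,\sqrt T]$, and $\psi(L+\Delta)=\psi(L)+\psi'(L)\Delta-\Delta^2$. Summing \eqref{gain} up to $\tau\wedge N$ gives
\[
cT\,\PP(\tau>N,\ Y_N>0)\le\psi(L_0)\le3\sqrt TL_0 .
\]
Since $A_N\le z$ implies $Y_N>0$, and $L_0\le K\ln z$, this proves \eqref{half}.

For \eqref{threehalf}, split $\{1,\dots,N\}$ into consecutive blocks $I_1,I_2,I_3$, each of total variance at least $T/4$. On the event in \eqref{threehalf},
\[
\sum_{i\in I_1}w_ie^{-S_{i-1}}\le z,\qquad
\sum_{i\in I_3}w_ie^{\eta_{i+1}+\dots+\eta_N}\le e^{1/4}ze^{S_N}\le e^{l+2}.
\]
These two conditions are independent. By \eqref{half}, the first has probability at most $K\ln z/\sqrt T$. By \eqref{half} applied to $-\eta_N,-\eta_{N-1},\dots$, the second has probability at most $K(1+l)/\sqrt T$. Given the blocks $I_1$ and $I_3$, the sum $\sum_{i\in I_2}\eta_i$ must lie in a prescribed interval of length $1$. By (E3), this has probability at most $K/\sqrt T$.
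\end{proof}

\begin{lem}\label{lemwalklow}
Suppose also that $|\eta_i|\le Ki^{-1/2}$ and $w_i\ge c/i$ for all $i$. There are $z,c'>0$ such that, for all large $N$ and all integers $1\le l\le\sqrt{T_N}$,
\[
\PP\left(A_N\le z,\ |S_N-l|\le2\right)\ge c'\,l\,T_N^{-3/2}.
\]
\end{lem}

\begin{proof}
Write $T=T_N\asymp\ln N$ and $N_0=\lceil T^5\rceil$. For large $N$ we have $N_0<N$ and $T_{N_0}=O(\ln T)$.

\medskip
\noindent\textbf{Step 1: up to time $N_0$.} Let $Y_i=1+S_i$ and $\tau=\inf\{i:Y_i\le0\}$. Since $-1/4\le Y_\tau\le0$, optional stopping gives $\E[Y_{N_0}\,;\,\tau>N_0]\ge1$. It also gives, for $i\le N_0$,
\[
\E\left[Y_{N_0}\mathbf 1_{\{\tau>N_0\}}\mid\eta_1,\dots,\eta_i\right]\le(Y_i+1)\mathbf 1_{\{\tau>i\}} .
\]
Moreover $\E[e^{-\eta_i/2}]\ge1+w_i/10$, so that
\[
\E\left[\sum_{i=1}^{\tau\wedge N_0}w_ie^{-Y_{i-1}/2}\right]\le10\,\E\left[e^{-Y_{\tau\wedge N_0}/2}\right]\le20 .
\]
As $(y+1)e^{-y}\le Ke^{-y/2}$ for $y\ge0$, the last two displays yield $\E[A_{N_0}Y_{N_0}\,;\,\tau>N_0]\le K_1$ for some constant $K_1$. Finally,
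\[
\E\left[Y_{N_0}\,;\,Y_{N_0}>\sqrt T\right]\le\frac{1+T_{N_0}}{\sqrt T}\longrightarrow0 .
\]
Hence, for large $N$,
\begin{equation}\label{start}
\E\left[Y_{N_0}\,;\,A_{N_0}\le4K_1,\ 0<Y_{N_0}\le\sqrt T\right]\ge\frac12 .
\end{equation}

\noindent\textbf{Step 2: a Brownian estimate.} Let $B$ be a standard Brownian motion and $t=T-T_{N_0}$. Let $\mathsf k$ be the killed kernel of (E5). For $0<x\le\sqrt T$ and $y\in[l,l+1]$, we have $\mathsf k_t(x,y)\ge cxyT^{-3/2}$. Furthermore,
\[
\int_0^t\int_0^\infty\mathsf k_u(x,v)\,e^{-v}\,\mathsf k_{t-u}(v,y)\,dv\,du\le KxyT^{-3/2}.
\]
Indeed, for $u\le t/2$ we use $\mathsf k_{t-u}(v,y)\le Kvyt^{-3/2}$ and $\int_0^\infty\mathsf k_u(x,v)\,du\le2x$. The range $u\ge t/2$ is symmetric. By Markov's inequality, there is a constant $K_2$ such that
\begin{equation}\label{brown}
\PP\left(\int_0^te^{-x-B(u)}du\le K_2,\ x+B(t)\in[l,l+1]\right)\ge c\,x\,l\,T^{-3/2}.
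\end{equation}

\noindent\textbf{Step 3: after time $N_0$.} By (E4), we may assume that $S_i-S_{N_0}=B(\tau_i)$ for $i\ge N_0$, where $B$ and $(\tau_i)$ are independent of $\eta_1,\dots,\eta_{N_0}$. The increments $\tau_i-\tau_{i-1}$ are independent, with mean $w_i$ and variance $O(i^{-2})$. Let $t_i=T_i-T_{N_0}$. Kolmogorov's inequality gives
\[
\PP\left(\max_{N_0\le i\le N}|\tau_i-t_i|>1/T\right)\le KT^2/N_0\le KT^{-3}.
\]
The probability that $B$ oscillates by more than $1$ on some subinterval of $[0,T+1]$ of length $2/T$ is at most $KT^2e^{-cT}$. Also $w_i\le1/T$ for $i>N_0$. So, outside an event of probability $O(T^{-3})$,
\[
A_N-A_{N_0}\le e^2\int_0^te^{-Y_{N_0}-B(u)}du,\qquad|Y_N-Y_{N_0}-B(t)|\le1 .
\]
We apply \eqref{brown} with $x=Y_{N_0}$ and integrate using \eqref{start}. With $z=4K_1+e^2K_2$, the probability in the lemma is at least $clT^{-3/2}-KT^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemprod}]
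Let $\theta=\max(p,\theta_b)$. Let $\QQ$ be the law under which the signs are independent, with $\QQ(\eps_i=\pm1)$ proportional to $(1\pm a_i)^\theta$. Then
\begin{equation}\label{tilt}
\E\left[\Pi_{k,n}^p\,;\,J_{k,n}\le z\right]=\E\left[\Pi_{k,n}^\theta\right]\E_\QQ\left[\Pi_{k,n}^{p-\theta}\,;\,J_{k,n}\le z\right].
\end{equation}
Under $\QQ$, we have $\E_\QQ[\eps_i]=\theta a_i+O(a_i^2)$. Hence $\ln(1+a_i\eps_i)$ has mean $b^2(\theta-\frac12)/i+O(i^{-9/8})$, and a positive variance equal to $b^2/i+O(i^{-9/8})$.

Let $\eta_1,\eta_2,\dots$ be these logarithms for $i=k,k+1,\dots$, centered under $\QQ$. They satisfy $|\eta_j|\le\ln(11/9)<1/4$. With $N=n-k$, we have, with deterministic constants independent of $k$ and $n$,
\begin{equation}\label{PiS}
\Pi_{k,n}\asymp(n/k)^{b^2(\theta-1/2)}e^{S_N},\qquad1+T_N\asymp1+\ln(n/k)\ge\frac{1+\ln n}{1+\ln k}.
\end{equation}

\noindent\textbf{The case $p>\theta_b$.} Here $\theta=p$, and (i) follows from \eqref{momPi}. For (ii), take $k=k_0$. By Kolmogorov's strong law, $S_N=o(\ln N)$ almost surely under $\QQ$. Since $b^2(p-1/2)>1/2$, it follows from \eqref{PiS} that $\sup_nJ_{k_0,n}$ is finite almost surely under $\QQ$. Choose $z$ with $\QQ(\sup_nJ_{k_0,n}\le z)\ge1/2$, and use \eqref{tilt} and \eqref{momPi}.

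\medskip
\noindent\textbf{The case $p\le\theta_b$.} Here $\theta=\theta_b$, so that
\[
b^2\left(\theta-\frac12\right)=\frac12,\qquad\frac{b^2\theta(\theta-1)}2-\frac\theta2=-\frac{(b+1/b)^2}8 .
\]
By \eqref{PiS}, $J_{k,n}\asymp\sqrt k\,(A_N+e^{-S_N})$. By \eqref{tilt} and \eqref{momPi},
\begin{equation}\label{reduce}
\E\left[\Pi_{k,n}^p\,;\,J_{k,n}\le z\right]\asymp(n/k)^{p/2-(b+1/b)^2/8}\;\E_\QQ\left[e^{-(\theta_b-p)S_N}\,;\,J_{k,n}\le z\right].
\end{equation}

For (i), note that $J_{k,n}\le z$ implies $A_N\le z'$ and $S_N\ge-\ln z'$, with $z'=e+Kz$. If $p=\theta_b$, the last expectation in \eqref{reduce} is at most $K\ln z'(1+T_N)^{-1/2}$, by \eqref{half}. If $p<\theta_b$, then by \eqref{threehalf} it is at most
\[
K(z')^{\theta_b-p}\ln z'\,(1+T_N)^{-3/2}\sum_{l\ge0}(1+l)e^{-(\theta_b-p)l}.
\]
In both cases, (i) follows from the lower bound on $1+T_N$ in \eqref{PiS}.

For (ii), take $k=k_0$, so that Lemma~\ref{lemwalklow} applies and $T_N\asymp\ln n$. On all the events of that lemma, $S_N\ge-1$, and so $J_{k_0,n}$ is bounded by one constant, which we take as $z$. If $p<\theta_b$, the event with $l=1$ shows that the last expectation in \eqref{reduce} is at least $cT_N^{-3/2}$. If $p=\theta_b$, we sum over $1\le l\le\sqrt{T_N}$. Each outcome is counted at most five times, so the expectation is at least $cT_N^{-1/2}$.
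\end{proof}

\section{Some classical results}\label{appknown}

\begin{itemize}
\item[(E1)] \citep{RS71} Let $(Y_n)$ be nonnegative and adapted, with $\E[Y_{n+1}\mid\F_n]\le Y_n+u_n$ for a summable deterministic sequence $u_n\ge0$. Then $Y_n$ converges almost surely to a finite limit.

\item[(E2)] \citep{Bur88} For $p\ge2$, martingale differences $(\xi_k)$ in a Hilbert space satisfy $\|\sum_k\xi_k\|_p\le(p-1)(\sum_k\|\xi_k\|_p^2)^{1/2}$.

\item[(E3)] (Berry--Esseen; see \citealp{Pet95}) Let the $\eta_i$ be independent and centered, with total variance $T>0$. The distribution function of $T^{-1/2}\sum\eta_i$ differs from the standard normal one by at most $KT^{-3/2}\sum\E|\eta_i|^3$, with $K$ absolute. In particular, if $|\eta_i|\le1$, then $\sum\eta_i$ lies in a given interval of length $1$ with probability at most $K/\sqrt T$.

\item[(E4)] (Skorokhod embedding; see \citealp[Section 37]{Bil95}) The partial sums of independent, centered and bounded variables $\eta_i$ have the same joint law as $(B(\tau_i))_i$, where $B$ is a standard Brownian motion and $0=\tau_0\le\tau_1\le\cdots$. The increments $\tau_i-\tau_{i-1}$ can be taken independent, with mean $\E[\eta_i^2]$ and second moment at most $4\E[\eta_i^4]$.

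\item[(E5)] By the reflection principle, Brownian motion killed at $0$ has the transition density
\[
\mathsf k_t(x,y)=\frac{e^{-(x-y)^2/(2t)}}{\sqrt{2\pi t}}\left(1-e^{-2xy/t}\right),\qquad x,y>0 .
\]
It satisfies $\mathsf k_t(x,y)\le xyt^{-3/2}$ and $\int_0^\infty\mathsf k_t(x,y)\,dt=2\min(x,y)$. If $x,y\le3\sqrt t$, then also $\mathsf k_t(x,y)\ge cxyt^{-3/2}$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Alacaoglu et al.(2025)]{AMW25} Alacaoglu, A., Malitsky, Y. and Wright, S.~J. (2025). Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951.

\bibitem[Bach(2014)]{Bach14} Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. \emph{J. Mach. Learn. Res.} 15, 595--627.

\bibitem[Bach and Moulines(2011)]{BM11} Bach, F. and Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{Advances in Neural Information Processing Systems} 24.

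\bibitem[Bena\"im(1999)]{Ben99} Bena\"im, M. (1999). Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1--68. Springer.

\bibitem[Bentkus(2004)]{Bent04} Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Ann. Probab.} 32, 1650--1673.

\bibitem[Billingsley(1995)]{Bil95} Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley.

\bibitem[Blum(1954)]{Blum54} Blum, J.~R. (1954). Approximation methods which converge with probability one. \emph{Ann. Math. Statist.} 25, 382--386.

\bibitem[B\"oinghoff and Hutzenthaler(2012)]{BH12} B\"oinghoff, C. and Hutzenthaler, M. (2012). Branching diffusions in random environment. \emph{Markov Process. Related Fields} 18, 269--310.

\bibitem[Burkholder(1988)]{Bur88} Burkholder, D.~L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 75--94.

\bibitem[Cardot et al.(2017)]{CCG17} Cardot, H., C\'enac, P. and Godichon-Baggioni, A. (2017). Online estimation of the geometric median in Hilbert spaces: nonasymptotic confidence balls. \emph{Ann. Statist.} 45, 591--614.

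\bibitem[Gadat and Panloup(2017)]{GP17} Gadat, S. and Panloup, F. (2017). Optimal non-asymptotic bound of the Ruppert--Polyak averaging without strong convexity. arXiv:1709.03342.

\bibitem[Geiger et al.(2003)]{GKV03} Geiger, J., Kersting, G. and Vatutin, V.~A. (2003). Limit theorems for subcritical branching processes in random environment. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39, 593--620.

\bibitem[Gladyshev(1965)]{Gla65} Gladyshev, E.~G. (1965). On stochastic approximation. \emph{Theory Probab. Appl.} 10, 275--278.

\bibitem[Godichon-Baggioni(2019)]{GB19} Godichon-Baggioni, A. (2019). $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. \emph{ESAIM Probab. Stat.} 23, 841--873. We follow the numbering of arXiv:1609.05479.

\bibitem[Hoeffding(1963)]{Hoe63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

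\bibitem[Levin and Peres(2017)]{LP17} Levin, D.~A. and Peres, Y. (2017). \emph{Markov Chains and Mixing Times}, 2nd edition. American Mathematical Society.

\bibitem[Nguyen et al.(2026)]{NNNM26} Nguyen, H.~H., Nguyen, Q.~D.~T., Nguyen, D.~A. and Maguluri, S.~T. (2026). Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

\bibitem[Pelletier(2000)]{Pel00} Pelletier, M. (2000). Asymptotic almost sure efficiency of averaged stochastic algorithms. \emph{SIAM J. Control Optim.} 39, 49--72.

\bibitem[Petrov(1995)]{Pet95} Petrov, V.~V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

\bibitem[Polyak and Juditsky(1992)]{PJ92} Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

\bibitem[Robbins and Monro(1951)]{RM51} Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 400--407.

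\bibitem[Robbins and Siegmund(1971)]{RS71} Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. \emph{Optimizing Methods in Statistics}, 233--257. Academic Press.

\bibitem[Ruppert(1988)]{Rup88} Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University.

\bibitem[Vaidyan et al.(2026)]{VAF26} Vaidyan, K.~K.~T., Alacaoglu, A. and Friedlander, M.~P. (2026). Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334.

\end{thebibliography}
\end{document}
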